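# Distinguishable fermions and the area swept by the top vicious Brownian path: the low-lying spectrum for large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of the area swept by the top curve of $N$ vicious Brownian excursions is governed by $N$ ordered quantum particles on a half-line, with a unit force acting on the last one only. We determine the bottom of the spectrum of this system as $N\to\infty$. With $\mu=\frac12(3\pi)^{2/3}$, the ground-state energy is $\mu N+O(1)$ and the low excitation energies are $(n\mu+o(1))/N$. The $n$-th level contains one state for each partition of $n$ into odd parts. Divided by the ground state, the eigenfunctions are asymptotically combinations of Hermite polynomials in explicit linear modes. In the associated stationary ensemble the top path converges, after integration against test functions of time, to a log-correlated Gaussian process. Levels and eigenfunctions are obtained, more generally, for all non-negative forces that do not decrease from the bottom path to the top one and have a limiting profile.

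**Keywords:** Vicious walkers · Airy distribution function · Area tilts · Random matrices

## 1 Introduction

Vicious walkers, that is, walkers conditioned not to meet [2], owe their solvability to a description by free fermions. The area under one Brownian excursion is solvable for a related reason: its Laplace transform is a sum over the levels of a particle in a linear potential, which are given by the zeros of the Airy function [3,4]. Pérez Castillo and Boyer [1] combined these facts to obtain the law of the total area swept by $N$ vicious excursions. They asked for the law of the area under the top or the bottom path, and observed that this calls for the eigenfunctions of *distinguishable* fermions. The force on a particle then depends on its rank, and Slater determinants no longer apply.

Hamiltonians of this kind also generate the area-tilted line ensembles. For equal forces the ensemble is determinantal [5] and its top curve converges to the Airy process [6,7]. For forces growing geometrically towards the wall [8], the spectral gap is positive for each $N$ [9], and uniformly so when the ratio is large [10].

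On physical grounds, the low-lying states of a one-dimensional quantum fluid should be free phonons [11], with frequencies given by hydrodynamics or by sum rules [12]. Theorems of this type are known in mean-field regimes, see for instance [13,14]. The top path is not in such a regime. One particle holds back the whole gas, and feels a force as large as the Fermi energy divided by the interparticle distance.

In this work we prove the phonon picture for the top path, and for all non-negative forces that are non-decreasing in the rank. Two observations drive the proof. First, for such forces the potential is a norm on a space of matrices, so the ground state is log-concave in a strong sense. Second, the momentum flux is twice the kinetic energy density, while the matrix element of the energy current between the ground state $\psi$ and a state $g\psi$ involves only derivatives of $g$. A law of large numbers therefore suffices to close the equations of motion, and no comparison with a solvable ground state is needed.

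The model is defined in section 2 and mapped to matrices in section 3. The results are stated in section 4. Section 5 contains the a priori estimates and section 6 the wave equation. The theorems are proved in sections 7 and 8. Three energy estimates are left to the appendices.

## 2 Model definitions

Consider a reunion of duration one with an absorbing wall: $N$ Brownian paths $0<x_1(t)<\dots<x_N(t)$ that start and end at the origin. Let $A_k=\int_0^1x_k(t)\,dt$. We study $\sum_k\lambda_kA_k$, where the tilts $\lambda_k$ depend on $N$ and satisfy
$$0\le\lambda_1\le\dots\le\lambda_N,\qquad \sum_k\lambda_k=1. \tag{1}$$
The top path corresponds to $\lambda=(0,\dots,0,1)$, and the total area to $\lambda_k=1/N$. The associated Hamiltonian is
$$H=-\tfrac12\Delta+V,\qquad V(x)=\sum_k\lambda_kx_k,$$
on the chamber $\mathbb W=\{0<x_1<\dots<x_N\}$ with Dirichlet conditions. Its eigenvalues are $E_0<E_1\le\cdots$, with orthonormal real eigenfunctions $\psi_j$. We write $\psi=\psi_0>0$, and $\mathbb E,\mathbb P$ for the law $\psi^2dx$.

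In terms of the gaps $r_k=x_k-x_{k-1}$, with $x_0=0$, we have $V=\sum_kP_kr_k$, where $P_k=\sum_{l\ge k}\lambda_l$ is the pressure. By (1),
$$\frac{N-k+1}{N}\le P_k\le1,\qquad \lambda_k\le\frac1{N-k+1}. \tag{2}$$
We assume that the pressure has a limit,
$$P_{\lceil mN\rceil}\to P(m),\qquad 0<m<1, \tag{3}$$
as it always does along a subsequence. Then $P$ is concave, $1-m\le P(m)\le1$, and $N\lambda_{\lceil mN\rceil}\to-P'(m)$ almost everywhere.

Define the Fermi velocity, mean gap, limit shape and stiffness by
$$v=(3\pi P)^{1/3},\qquad \ell=\frac\pi v,\qquad \gamma(m)=\int_0^m\ell,\qquad \kappa=\frac{3P}{\ell}=\frac{v^4}{\pi^2}.$$
The phonons are the modes of a string fixed at the wall and free at the top:
$$-(\kappa u')'=\omega^2u,\qquad u(0)=0,\qquad (\kappa u')(1)=0. \tag{4}$$
Precisely, let $\mathcal Gf(m)=\int_0^m\kappa(t)^{-1}\big(\int_t^1f\big)\,dt$. This operator on $L^2(0,1)$ is positive and injective, with trace $\int_0^1(1-t)\kappa^{-1}dt<\infty$. We denote its eigenvalues by $\omega_n^{-2}$, with $0<\omega_1\le\omega_2\le\cdots$, and an orthonormal eigenbasis by $u_n$. Finally, set
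$$X(u)=\sum_k(x_k-\mathbb Ex_k)\int_{(k-1)/N}^{k/N}u,\qquad \xi_n=\sqrt{2\omega_n}\,X(u_n).$$

## 3 Path integral approach

We use the classical correspondence between fermions and matrices [15,16]. Let $\mathfrak g$ be the space of real antisymmetric matrices of size $2N+1$, of dimension $d=N(2N+1)$. A matrix in $\mathfrak g$ has eigenvalues $0,\pm ix_1,\dots,\pm ix_N$ with $x\in\overline{\mathbb W}$, and we give it the Euclidean norm $|x|$. Put
$$J(x)=\prod_kx_k\prod_{k<l}(x_l^2-x_k^2).$$
On functions invariant under conjugation, the volume element is proportional to $J^2dx$ and $\Delta_{\mathfrak g}=J^{-1}\Delta J$. Hence $\psi_j$ is a constant multiple of $J\Psi_j$, where the $\Psi_j$ are the normalised invariant eigenfunctions of $-\frac12\Delta_{\mathfrak g}+V$.

The reunion is the spectrum of a Brownian bridge in $\mathfrak g$. The Feynman–Kac formula and scaling give
$$\Big\langle e^{-s\sum_k\lambda_kA_k}\Big\rangle=(2\pi)^{d/2}s^{d/3}\sum_j\Psi_j(0)^2e^{-s^{2/3}E_j}. \tag{5}$$
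Thus the $E_j$ play the role of the sums of Airy zeros in [1].

With $\lambda_0=0$ we have $V=\sum_k(\lambda_k-\lambda_{k-1})(x_k+\dots+x_N)$. Each sum $x_k+\dots+x_N$ is half a Ky Fan norm. Condition (1) therefore makes $V$ a norm on $\mathfrak g$. For the top path it is the operator norm.

## 4 The low-lying spectrum

### 4.1 Non-decreasing tilts

For a finitely supported sequence $\mathbf n=(n_1,n_2,\dots)$ of non-negative integers, let
$$\Omega_{\mathbf n}=\sum_in_i\omega_i,\qquad h_{\mathbf n}=\prod_i\frac{\mathrm{He}_{n_i}(\xi_i)}{\sqrt{n_i!}},$$
where $\mathrm{He}_n$ is the probabilists' Hermite polynomial. Let $x(t)$ be the stationary diffusion with generator $\frac12\Delta+\nabla\log\psi\cdot\nabla$. This is the area-tilted ensemble on the whole time axis.

**Theorem 1.** *Assume (1) and (3), and let $N\to\infty$.*

*(a) For each fixed $j\geq0$, $N(E_j-E_0)$ converges to the $(j+1)$-th smallest of the numbers $\Omega_{\mathbf n}$, counted with multiplicity.*

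*(b) The functions $h_{\mathbf n}\psi$ are asymptotically orthonormal. If $N(E_j-E_0)\to\Omega$, the $L^2$ distance from $\psi_j$ to the span of $\{h_{\mathbf n}\psi:\Omega_{\mathbf n}=\Omega\}$ tends to zero.*

*(c) The processes $\xi_n(x(Nt))$ converge jointly, in finite-dimensional distributions, to independent centred Gaussian processes with covariances $e^{-\omega_n|t-t'|}$.*

Let $\mu=\frac12(3\pi)^{2/3}$. For the total area $P=1-m$, and (4) gives $\omega_n=\frac23\mu n$. The multiplicities are then the partition numbers, in agreement with the spacing of the Airy zeros.

### 4.2 The top path

If the tilt is carried by the top $o(N)$ paths, then $P\equiv1$, so that
$$u_n(m)=\sqrt2\sin\big((n-\tfrac12)\pi m\big),\qquad\omega_n=(2n-1)\mu. \tag{6}$$

**Theorem 2.** *Let $\lambda=(0,\dots,0,1)$, and let $-\alpha_1=-2.338\ldots$ be the first Airy zero.*

*(a) For every $N$, $|E_0-\mu N|\le\alpha_1$. As $N\to\infty$, the limits of $N(E_j-E_0)$ are the numbers $n\mu$, $n\ge0$, with multiplicity equal to the number of partitions of $n$ into odd parts.*

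*(b) For every continuous compactly supported $\chi$, the variable $\int\chi(t)\,[x_N(Nt)-\mathbb Ex_N]\,dt$ converges in law to a centred Gaussian with variance*
$$\frac1{2\mu}\iint\chi(t)\chi(t')\log\coth\frac{\mu|t-t'|}2\,dt\,dt'.$$

## 5 A priori estimates

Let $L=N\psi^{-1}(H-E_0)\psi$, acting on $L^2(\psi^2dx)$ with norm $\|\cdot\|$. Let $\mathcal S_\Lambda$ be its spectral subspace for $[0,\Lambda]$. We write $(\cdot,\cdot)$ and $|\cdot|_2$ for the inner product and norm of $L^2(0,1)$. Let $Df$ be the step function equal to $N\partial_kf$ on $(\frac{k-1}N,\frac kN]$. The quadratic form of $L$ is
$$\mathcal E(f)=\tfrac N2\,\mathbb E|\nabla f|^2=\tfrac12\,\mathbb E|Df|_2^2 .$$
Note that $DX(u)$ consists of the cell averages of $u$, and tends to $u$ in $L^2(0,1)$.

Since $\psi^2$ vanishes quadratically on the walls, cutoffs near them have vanishing cost. Hence every $f$ with $\|f\|^2+\mathcal E(f)<\infty$ lies in the form domain, and $f\psi\in H^1_0(\mathbb W)$. A sequence $f=f_N$ is called *admissible* if $\|f\|^2+\mathcal E(f)$ is bounded. Constants $c,C$ do not depend on $N$.

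The first two lemmas are proved in appendices B and C.

**Lemma 1.** *We have $E_0/N\to\frac12\int_0^1v^2$. For admissible $f,\tilde f$, and any $\delta>0$ and $b<1$,*
$$\mathbb E\Big[f^2;\ \max_k|x_k/N-\gamma(k/N)|>\delta\Big]\to0, \tag{7}$$
$$\frac1N\sum_{j\le bN}\int\partial_j(f\psi)\,\partial_j(\tilde f\psi)-\frac{\mathbb E[f\tilde f]}3\int_0^bv^2\to0. \tag{8}$$

**Lemma 2.** *We have $\sum_j\int\big[(\partial_j\psi)^2+(\partial_j^2\psi)^2\big]\le CN$.*

We use four standard facts about log-concavity.

* **(F1)** For a convex potential on a convex domain, the Dirichlet heat kernel is jointly log-concave and the ground state is log-concave. Linear images of log-concave laws are log-concave [17].
* **(F2)** If a probability density $e^{-U}$ on a convex set satisfies $\nabla^2U\ge a>0$, then $\operatorname{Var}f$ and $\frac12\operatorname{Ent}(f^2)$ are at most $a^{-1}\int|\nabla f|^2e^{-U}$ [17,18].
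* **(F3)** For affine functions of a log-concave vector, the $L^p$ norm is at most $C_p$ times the $L^2$ norm [19].
* **(F4)** Log-concave densities on $\mathbb R^k$ whose laws converge weakly to a law with a density converge in total variation [20].

By (F1), $\Psi_0$ is log-concave on $\mathfrak g$. Restricting it to the block-diagonal matrices gives $-\nabla^2\log\psi\ge-\nabla^2\log J=:Q$, where
$$Q(z)=\sum_{k<l}\Big[\frac{(z_k-z_l)^2}{(x_k-x_l)^2}+\frac{(z_k+z_l)^2}{(x_k+x_l)^2}\Big]+\sum_k\frac{z_k^2}{x_k^2}.$$

The Hessian on $\mathfrak g$ of an invariant function $g$ consists of $\nabla^2g$ and of the eigenvalues $(\partial_kg\pm\partial_lg)/(x_k\pm x_l)$ and $\partial_kg/x_k$, each taken twice. Apply the integrated Bochner formula for the weight $\Psi_0^2$ and drop its non-negative curvature term. This gives
$$\mathbb E|\nabla^2g|^2+2\,\mathbb EQ(\nabla g)\le4N^{-2}\|Lg\|^2, \tag{9}$$
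with the Hilbert–Schmidt norm on the left. To justify it, note that $V$ is Lipschitz, so $\Psi_0\in C^2(\mathfrak g)$. The formula holds on the core $\Psi_0^{-1}C_c^\infty(\mathfrak g)$, and the inequality extends by closure.

Now fix $M$, put $k_a=\lfloor aN/M\rfloor$, and split the labels into blocks $I_a=(k_{a-1},k_a]$. A bar denotes averaging over each block. Let
$$\eta_a=N^{-1}\sum_{k\in I_a}(x_k-\mathbb Ex_k),\qquad \eta=(\eta_1,\dots,\eta_M).$$

**Lemma 3.** *(a) For large $N$ the spectral gap of $L$ is at least $c$. In particular $\|X(u)\|\le C|u|_2$.*

*(b) For admissible $g$ and $\delta>0$, there are $M$, $R$ and functions $F_N:\mathbb R^M\to[-R,R]$ with $\limsup_N\|g-F_N(\eta)\|\le\delta$.*

*(c) Let $g\in\mathcal S_\Lambda$ and $\|g\|=1$. Then $|Dg|_2$ and the $M$ values of $\overline{Dg}$ are admissible, and*
$$\limsup_N\mathbb E|Dg-\overline{Dg}|_2^2\le C\Lambda^2M^{-1/3}.$$

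*Proof.* Let $\mathcal C$ be the convex set on which
$$x_{k_a}-x_{k_{a-1}}\le2N\big[\gamma(\tfrac aM)-\gamma(\tfrac{a-1}M)\big]\quad\text{for all }a.$$
By (7), $\mathbb E[f^2;\mathcal C^c]\to0$ for every admissible $f$, including $f=1$. Since $\ell\le C(1-m)^{-1/3}$, on $\mathcal C$ we have $x_N\le CN$, and each block has width at most $CNM^{-2/3}$. Using first all pairs in $Q$, and then only pairs within a block, we find on $\mathcal C$
$$Q(z)\ge\frac cN|z|^2,\qquad Q(z)\ge\frac{cM^{1/3}}N|z-\bar z|^2, \tag{10}$$
with $c$ independent of $M$.

(a) Let $g=\psi_1/\psi$. We may assume $\mathcal E(g)\le1$. Its variance conditional on $\mathcal C$ then tends to one. By (F2) and (10), this variance is at most $C\mathcal E(g)$.

(b) The entropy bound in (F2) gives $\mathbb E[g^2;|g|>R,\ \mathcal C]\le C/\log R$. Truncate $g$ at $\pm R$, and let $F_N(\eta)$ be the expectation of the truncated function given $\eta$ and $\mathcal C$. Put $F_N=0$ where this is undefined. The fibres of $\eta$ have directions $\bar z=0$. By (F2) on each fibre and the second bound in (10), the mean conditional variance is at most $CM^{-1/3}\mathcal E(g)$. Take $R$ and $M$ large.

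(c) By (9), $\mathbb E|\nabla^2g|^2\le4\Lambda^2N^{-2}$. Thus $\mathcal E(|Dg|_2)\le2\Lambda^2$, and each value of $\overline{Dg}$ has energy at most $CM\Lambda^2$. The last bound follows on $\mathcal C$ from (9) and (10). The complement contributes $o(1)$ because $|Dg|_2$ is admissible. ∎

## 6 The wave equation

**Proposition 1.** *Fix $\Lambda$ and $f\in L^2(0,1)$. Uniformly over $g\in\mathcal S_\Lambda$ with $\|g\|=1$,*
$$\mathbb E(DL^2g,\mathcal Gf)-\mathbb E(Dg,f)\to0.$$

The proof occupies the next three subsections.

### 6.1 Test functions

Let $\varphi$ be smooth and odd, with $\varphi'$ compactly supported in $(-\gamma(1),\gamma(1))$. Since $3P\ell=v^2$ and $\kappa\ell=3P$, the function
$$f_\varphi=-\big(3P\varphi'(\gamma)\big)'=-3P'\varphi'(\gamma)-v^2\varphi''(\gamma)$$
satisfies $\mathcal Gf_\varphi=\varphi\circ\gamma$.

The functions $f_\varphi$ are dense in $L^2(0,1)$. Indeed, on $[0,b]$ with $b<1$, the map $\gamma$ is bi-Lipschitz and $P$ is Lipschitz and bounded below. By even reflection and mollification, any $H^1$ function vanishing near $1$ is thus an $H^1$ limit of functions $3P\varphi'(\gamma)$. The derivatives of such $H^1$ functions are dense.

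Both terms in Proposition 1 are bounded by $C|f|_2$. It therefore suffices to treat $f=f_\varphi$ along an arbitrary sequence $g=g_N$.

### 6.2 Momentum and energy balance

Extend the eigenfunctions to $\mathbb R^N$ by odd reflection in the walls, and $V$ by even reflection. The eigenfunctions then belong to $H^2(\mathbb R^N)$ and decay exponentially. Put $\varphi_N(x)=\varphi(x/N)$, $s=\varphi_N'$, and
$$Y=\sum_j\big(\varphi_N(x_j)\partial_j+\tfrac12\varphi_N'(x_j)\big),\qquad T_s=-\tfrac12\sum_j\partial_js(x_j)\partial_j.$$
Both operators respect the reflections. A direct computation gives the momentum balance
$$[H,Y]=2T_s-U,\qquad U=\sum_j\big(\lambda_j\varphi_N(x_j)+\tfrac14\varphi_N'''(x_j)\big)\ \text{ on }\mathbb W. \tag{11}$$

Suppose first that $g\psi$ is an eigenfunction, with energy $E_0+\varepsilon$. Since $\int g\psi\,Y\psi=-\frac12\sum_j\mathbb E[\varphi_N(x_j)\partial_jg]$, equation (11) yields
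$$-\frac\varepsilon2\sum_j\mathbb E[\varphi_N(x_j)\partial_jg]=2\int g\psi\,T_s\psi-\mathbb E[gU]. \tag{12}$$

We multiply by $\varepsilon$ once more. For the last term, $\varepsilon\,\mathbb E[gU]=\frac12\mathbb E[\nabla g\cdot\nabla U]$. For the other, the energy balance reads
$$\begin{aligned}\varepsilon\int g\psi\,T_s\psi&=\int H(g\psi)\,T_s\psi-\int T_s(g\psi)\,H\psi\\&=\frac14\sum_j\int s'(x_j)\big[\partial_j^2(g\psi)\partial_j\psi-\partial_j(g\psi)\partial_j^2\psi\big]-\frac12\sum_j\lambda_j\mathbb E[s(x_j)\partial_jg].\end{aligned}$$
The kinetic part of this identity is continuous in $H^2$, so no further regularity is needed. The square bracket equals
$$2\,\partial_j(\psi\,\partial_jg)\,\partial_j\psi-\psi\,\partial_j^2g\,\partial_j\psi-\psi\,\partial_jg\,\partial_j^2\psi.$$
Observe that $g$ appears only through its derivatives. By (9) we have $\psi\,\partial_jg\in H^1_0(\mathbb W)$, so the first term can be integrated by parts.

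Write $w_j=N\partial_jg$ and $y_j=x_j/N$. Multiplying (12) by $-2N^2\varepsilon$ and collecting terms, we obtain the exact identity
$$\sum_j\mathbb E[\varphi(y_j)\,\partial_jL^2g]=3\sum_j\lambda_j\mathbb E[\varphi'(y_j)w_j]+\frac3N\sum_j\int\varphi''(y_j)\,w_j\psi\,\partial_j^2\psi+\mathcal R, \tag{13}$$
where
$$\mathcal R=\sum_j\int\Big[\varphi''(y_j)\partial_j^2g+\frac2{N^2}\varphi'''(y_j)w_j\Big]\psi\,\partial_j\psi+\frac1{4N^3}\sum_j\mathbb E[\varphi''''(y_j)w_j].$$
By linearity, (13) holds for every $g\in\mathcal S_\Lambda$.

### 6.3 The limit of (13)

By Cauchy–Schwarz, (9) and Lemma 2, $\mathcal R=O(N^{-1/2})$. By (7), the left side of (13) is $\mathbb E(DL^2g,\varphi\circ\gamma)+o(1)$.

*The force term.* Choose $b<1$ with $\operatorname{supp}\varphi'\subset(-\gamma(b),\gamma(b))$, and put $k=\lfloor bN\rfloor$. On $[0,b]$ the functions $N\lambda_{\lceil mN\rceil}$ are bounded and converge almost everywhere to $-P'$. By (7), the labels $j\le k$ contribute
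$$\mathbb E\big(Dg,-3P'\varphi'(\gamma)\big)+o(1).$$

The labels $j>k$ contribute only if $y_k\le\max\operatorname{supp}\varphi'$. Lemma 3(a) gives $\operatorname{Var}x_k\le CN$, so $\mathbb Ey_k\to\gamma(b)$ by (7). By (F3) with $p=4$, the event in question has probability $O(N^{-2})$. Since $\sum_j\lambda_j|w_j|\le\sqrt N|Dg|_2$, these labels contribute $O(N^{-1/2})$. This is why a force concentrated on the top particle causes no difficulty.

*The kinetic term.* For $j\in I_a$, replace $\varphi''(y_j)w_j$ by $\varphi''(\gamma(a/M))\bar w_a$. By Cauchy–Schwarz and Lemma 2, the error is at most
$$C\Big(\frac1N\sum_a\sum_{j\in I_a}\mathbb E\big|\varphi''(y_j)w_j-\varphi''(\gamma(a/M))\bar w_a\big|^2\Big)^{1/2}.$$
This tends to zero when $N\to\infty$ and then $M\to\infty$, by Lemma 3(c) and by (7) applied to $|Dg|_2$.

The block $a=M$ has coefficient zero. For $a<M$, integrate by parts and apply (8) to the admissible pair $\bar w_a,1$:
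$$\frac3N\sum_{j\in I_a}\int\bar w_a\psi\,\partial_j^2\psi=-\mathbb E[\bar w_a]\int_{(a-1)/M}^{a/M}v^2+o(1).$$
Summing over $a$ and letting $M\to\infty$, the kinetic term is $\mathbb E(Dg,-v^2\varphi''(\gamma))+o(1)$.

The two terms add up to $\mathbb E(Dg,f_\varphi)+o(1)$. This proves Proposition 1. ∎

### 6.4 No loss of spectral weight

**Lemma 4.** *For $u\in L^2(0,1)$,*
$$\lim_{\Lambda\to\infty}\limsup_N\mathcal E\big(\mathbf 1_{(\Lambda,\infty)}(L)X(u)\big)=0.$$

*Proof.* Since $\mathcal G$ has dense range, we may take $u=\varphi\circ\gamma$. Let $Z=\sum_j\Phi(y_j)$, where $\Phi'=\varphi$. By (7), $\mathcal E(Z-X(u))\to0$. It is thus enough to bound $\mathcal E(LZ)$.

We have $LZ=-Y\psi/\psi$. Since $Y$ is antisymmetric, (11) gives
$$\mathcal E(LZ)=N\int Y\psi\,(2T_s-U)\psi=\frac N2\int\psi\,[2T_s-U,Y]\psi.$$
Here
$$[T_s,Y]=T_{2s^2-s'\varphi_N}-\tfrac14\sum_j(ss')'(x_j),\qquad [U,Y]=-\sum_j\varphi_N(x_j)\partial_jU.$$
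The coefficient $2s^2-s'\varphi_N$ is $O(N^{-2})$, and both multiplication operators are $O(N^{-1})$. By Lemma 2, $\mathcal E(LZ)=O(1)$. ∎

## 7 Eigenvalues and eigenfunctions

We now prove Theorem 1.

### 7.1 One phonon

Let $\nu$ be the spectral measure of $\xi_n$ for $L$. We have the exact identity $\mathbb E(Dg,u)=2\,\mathbb E[X(u)Lg]$. Proposition 1 with $f=u_n$ therefore says that
$$\int_{[0,\Lambda]}\omega^2(\omega^2-\omega_n^2)^2\,d\nu(\omega)\to0.$$
By Lemma 3(a), $\nu$ has no mass in $[0,c)$. By Lemma 4, the measures $\omega\,d\nu$ are tight. Hence $\int(\omega-\omega_n)^2(1+\omega)^{-1}d\nu\to0$. Equivalently,
$$\mathcal E(\xi_n,f)-\omega_n\mathbb E[\xi_nf]\to0\quad\text{for every admissible }f. \tag{14}$$

### 7.2 Several phonons

Let $\xi=(\xi_1,\dots,\xi_K)$, let $F\in C_c^\infty(\mathbb R^K)$, and let $f$ be admissible. The product rule gives
$$\mathcal E(F(\xi),f)=\sum_n\mathcal E\big(\xi_n,f\,\partial_nF(\xi)\big)-\frac12\sum_{n,l}(D\xi_n,D\xi_l)\,\mathbb E[f\,\partial_n\partial_lF(\xi)].$$
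The numbers $(D\xi_n,D\xi_l)$ are deterministic and tend to $2\omega_n\delta_{nl}$, and $f\partial_nF(\xi)$ is admissible. By (14),
$$\mathcal E(F(\xi),f)=\mathbb E[f\,(L_\infty F)(\xi)]+o(1),\qquad L_\infty=\sum_n\omega_n(z_n\partial_n-\partial_n^2). \tag{15}$$

All moments of $\xi$ are bounded, by (F3). A cutoff therefore extends (15) to polynomials. The Hermite products are eigenfunctions of $L_\infty$, and (15) holds for every admissible $f$, so
$$\big\|(1+L)^{-1/2}(L-\Omega_{\mathbf n})h_{\mathbf n}\big\|\to0. \tag{16}$$
Taking $f=1$ gives $\mathbb Eh_{\mathbf n}\to0$ for $\mathbf n\ne0$. Thus $\xi$ converges, with all its moments, to a standard Gaussian vector. In particular the $h_{\mathbf n}$ are asymptotically orthonormal.

By (16), $\|e^{-tL}F(\xi)-(e^{-tL_\infty}F)(\xi)\|\to0$ for polynomials $F$. Approximation in Gaussian $L^2$ extends this to bounded continuous $F$. Part (c) follows from the Markov property, by induction on the number of times.

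### 7.3 Completeness

Suppose that, along a subsequence, unit vectors $g\in\mathcal S_\Lambda$ satisfy $\mathbb E[gh_{\mathbf n}]\to0$ for every $\mathbf n$. Given $\delta\in(0,1)$, take $M$ and $F_N$ from Lemma 3(b).

By Lemma 3(a) and (F3), each $\eta_a$ is approximated in every $L^p$ by finite linear combinations of the $\xi_n$. This has two consequences. First, $\mathbb E[g\,q(\eta)]\to0$ for every polynomial $q$. Second, by part (c), the pair $(\eta(x(0)),\eta(x(N)))$ converges in law to a Gaussian pair. The limit is non-degenerate, because the block indicators are linearly independent and $e^{-\omega_n}<1$.

The law of $(x(0),x(N))$ has density $\psi(x)\,e^{-N(H-E_0)}(x,x')\,\psi(x')$, which is log-concave by (F1). By (F4), the convergence of the pair holds in total variation.

Pass to a subsequence along which $F_N$ converges weakly to some $F$ in $L^2$ of the limiting law of $\eta$. Testing against polynomials shows that $F$ has norm at most $\delta$. The conditional expectation operator of a non-degenerate Gaussian pair is compact, by Mehler's formula. Since $|F_N|\le R$, it follows that
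$$\limsup_N\mathbb E\big[F_N(\eta)\,e^{-L}F_N(\eta)\big]\le\delta^2.$$
Replacing $F_N(\eta)$ by $g$ gives
$$e^{-\Lambda}\le\limsup_N\mathbb E[g\,e^{-L}g]\le4\delta,$$
which is false for small $\delta$. So no such sequence $g$ exists.

Now take $\Lambda$ different from every $\Omega_{\mathbf n}$. By (16), the spectral measure of $h_{\mathbf n}$ concentrates at $\Omega_{\mathbf n}$. The finitely many $h_{\mathbf n}$ with $\Omega_{\mathbf n}<\Lambda$ therefore project onto an asymptotically orthonormal family in $\mathcal S_\Lambda$, and the projections of the others tend to zero. For large $N$ this family spans $\mathcal S_\Lambda$: a unit vector orthogonal to it would give a sequence of the kind just excluded. Parts (a) and (b) follow. ∎

## 8 The top path

We now prove Theorem 2. The bound on $E_0$ is derived in appendix A. The rest of part (a) is Theorem 1 combined with (6).

For part (b) we use the virial theorem. Take $\varphi(y)=y$ in (11), which the decay of $\psi$ allows. Then $N[H,Y]=2H-3x_N$, so $\mathbb Ex_N=\frac23E_0$. With $Z=|x|^2/(2N^2)$ and $\zeta=x_N-\mathbb Ex_N$, the relation $LZ=-Y\psi/\psi$ gives the exact identity
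$$L^2Z=3\zeta. \tag{17}$$
In particular
$$\mathbb E[\zeta L^{-1}\zeta]=\frac13\mathcal E(\zeta,Z)=\frac{\mathbb Ex_N}{6N}\longrightarrow\frac\mu9. \tag{18}$$

By (7) and (F3), $\mathcal E(Z-X(\gamma))\to0$. The spectral gap then gives $\|Z-\mathbb EZ-X(\gamma)\|\to0$. An integration by parts in (4) shows that $\omega_n^2(\gamma,u_n)=\kappa\ell\,u_n(1)=3u_n(1)$.

Let $\zeta_\Lambda$ be the projection of $\zeta$ on $\mathcal S_\Lambda$, where $\Lambda$ is not a multiple of $\mu$. From (17) and (14) we obtain
$$\Big\|\zeta_\Lambda-\sum_{\omega_n<\Lambda}\frac{u_n(1)}{\sqrt{2\omega_n}}\,\xi_n\Big\|\to0. \tag{19}$$
These modes exhaust the sum rule (18). Indeed $u_n(1)^2=2$ and $\mu^3=9\pi^2/8$, so
$$\sum_n\frac{u_n(1)^2}{2\omega_n^2}=\frac{\pi^2}{8\mu^2}=\frac\mu9.$$
Hence $\zeta'=\zeta-\zeta_\Lambda$ satisfies $\mathbb E[\zeta'L^{-1}\zeta']\to\sum_{\omega_n>\Lambda}\omega_n^{-2}$. By the spectral theorem and Young's inequality,
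$$\operatorname{Var}\int\chi(t)\,\zeta'(x(Nt))\,dt\le2\,\mathbb E[\zeta'L^{-1}\zeta']\int\chi^2,$$
which is negligible as $\Lambda\to\infty$.

The time integral of the sum in (19) has a Gaussian limit, by Theorem 1(c). Riemann sums approximate it uniformly in $N$, because the mean square increment of $\xi_n(x(Nt))$ over a time $t$ is at most $2t\,\mathcal E(\xi_n)$. Letting $\Lambda\to\infty$, the limiting covariance kernel is
$$\sum_{n\ge1}\frac{e^{-(2n-1)\mu|t-t'|}}{(2n-1)\mu}=\frac1{2\mu}\log\coth\frac{\mu|t-t'|}2.\qquad∎$$

## 9 Conclusions

We have determined, for large $N$, the low excitation energies of the distinguishable fermions of [1], and their eigenfunctions relative to the ground state, whenever the tilts are non-negative and non-decreasing. For the top path, the first exponents in the Laplace transform (5) form equally spaced clusters of sizes $1,1,1,2,2,3,4,\dots$. For the total area the sizes are $1,1,2,3,5,7,11,\dots$.

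We have not found the ground state in closed form, nor the weights $\Psi_j(0)^2$ in (5), so an explicit density at finite $N$ remains open. The proof gives no rate of convergence. Finally, a tilt on the bottom path or on a single inner path violates (1), and would require a substitute for the convexity of $V$ on matrices.

## Appendix A. Cutting a gap

We show that, as quadratic forms,
$$P_kr_k\le H-E_0+\alpha_1P_k^{2/3}. \tag{20}$$

The operator $H-P_kr_k$ is the sum of two Hamiltonians. One describes particles $1,\dots,k-1$ above the wall, with potential $\sum_{l<k}P_lr_l$. The other describes the translation-invariant cluster $k,\dots,N$, with potential $\sum_{l>k}P_lr_l$. Let $E_-$ and $E_+$ be their ground energies, and $\psi_-,\psi_+$ their ground states as functions of the gaps. Dropping the constraint $x_{k-1}<x_k$ gives
$$H-P_kr_k\ge E_-+E_+.$$

Conversely, take the trial state $\psi_-(r_1,\dots,r_{k-1})\,\theta(r_k)\,\psi_+(r_{k+1},\dots,r_N)$, with $\theta$ real, normalised and zero at the origin. We have $\partial_{x_j}=\partial_{r_j}-\partial_{r_{j+1}}$, and the cross terms involving $\theta'$ vanish because $\int\theta\theta'=0$. The energy is therefore at most $E_-+E_++\int(\theta'^2+P_kr\theta^2)\,dr$. The minimum of the integral is $\alpha_1P_k^{2/3}$, which proves (20).

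For the top path, let $e(n)$ be the ground energy of a translation-invariant cluster of $n$ particles with potential $x_n-x_1$. The same two arguments give
$$0\le e(n+n')-e(n)-e(n')\le\alpha_1,\qquad 0\le E_0-e(N)\le\alpha_1.$$
Lemma 1 then shows that $e(n)/n\to\mu$. Since $e$ is superadditive and $e+\alpha_1$ is subadditive, $\mu N$ lies in $[e(N),e(N)+\alpha_1]$. So does $E_0$, and therefore $|E_0-\mu N|\le\alpha_1$.

## Appendix B. The law of large numbers

We prove Lemma 1. The function $\rho\mapsto\pi^2/(6\rho^2)+P\rho$ has its minimum $v^2/2$ at $\rho=\ell$.

*Upper bound.* Fix $M$. Place the particles of $I_a$ in the free-fermion ground state of the $a$-th of $M$ consecutive boxes, of length $N\ell(\frac{a-1}M)/M$. The kinetic energy of $n$ fermions in a box of length $B$ is $\frac{\pi^2}{2B^2}\sum_{i\le n}i^2$. The potential energy is at most the sum over $a$ of $P_{k_{a-1}+1}$ times the length of box $a$. Letting $N\to\infty$ and then $M\to\infty$ gives $\limsup E_0/N\le\frac12\int v^2$.

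*Lower bound.* Now take $M=\lfloor\sqrt N\rfloor$. For $m\in(\frac{a-1}M,\frac aM]$ set
$$\rho(m)=\rho_a=\frac MN(x_{k_a}-x_{k_{a-1}}),\qquad P^N(m)=P_{k_a}.$$
Freeze the particles $k_{a-1}$ and $k_a$. Those between them are fermions in a box. Hence, as forms,
$$K_a:=-\frac12\sum_{j\in I_a}\partial_j^2\ \ge\ t_a:=\frac NM\,\frac{\beta\pi^2}{6\rho_a^2},\qquad \beta=(1-2M/N)^3.$$
Moreover $V\ge N\int P^N\rho$. Let $e_N(m,\rho)\ge0$ be the excess of $\beta\pi^2/(6\rho^2)+P^N(m)\rho$ over its minimum in $\rho$. By dominated convergence,
$$\frac HN\ge\frac1N\sum_a(K_a-t_a)+\int_0^1e_N(m,\rho(m))\,dm+\frac12\int_0^1v^2-o(1).$$
This identifies the limit of $E_0/N$. It also shows that, for admissible $f$, the first two terms on the right have expectations tending to zero in the state $f\psi$.

Fix $b<1$ and $\delta>0$. On $[0,b]$, $P^N$ converges uniformly to $P\ge1-b$. Thus, for large $N$, all $m\le b$ and all $\rho>0$,
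$$|\rho-\ell(m)|+|\rho^{-2}-\ell(m)^{-2}|\le\delta+C_{b,\delta}\,e_N(m,\rho).$$
The bound on $\rho^{-2}$, with the smallness of $N^{-1}\sum_a(K_a-t_a)$, gives (8) for $f=\tilde f$. Polarisation gives the general case. The bound on $\rho$ gives (7) with the maximum restricted to $k\le bN$.

For the remaining particles, (20) yields
$$\mathbb E[f^2r_k]\le\alpha_1P_k^{-1/3}\|f\|^2+\frac{\mathcal E(f)}{NP_k}.$$
Summing with the help of (2),
$$\mathbb E\big[f^2(x_N-x_{\lfloor bN\rfloor})\big]\le CN(1-b)^{2/3}+C\log N.$$
Markov's inequality and the limit $b\to1$ complete the proof of (7). ∎

## Appendix C. The fourth moment of the momentum

We prove Lemma 2. The first sum is at most $2E_0\le CN$. For the second we remove one particle, an idea familiar from the Schrödinger inequalities for atoms [21].

Let $V'$ and $E'$ be the potential and ground energy of $N-1$ particles with tilts $\lambda_2,\dots,\lambda_N$. Shifting them up by one and inserting a particle in $(0,1)$ gives $E_0\le E'+1+\pi^2/2$.

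Work on $\mathbb R^N$, with the reflected functions of section 6.2. After one coordinate is deleted, the $k$-th smallest modulus is at most the former $(k+1)$-th. Hence $V(x)\ge V'(x_2,\dots,x_N)$. It follows that $H\ge-\frac12\partial_1^2+E'$ on functions that are odd and antisymmetric in $x_2,\dots,x_N$. The function $\partial_1\psi$ is of this kind.

Differentiating the eigenvalue equation gives
$$\int\partial_1\psi\,(H-E_0)\,\partial_1\psi=-\frac12\int\partial_1V\,\partial_1(\psi^2)=0.$$
The last integral vanishes because $\partial_1V$ is constant on each chamber and $\psi$ is zero on the walls. Therefore
$$\int(\partial_1^2\psi)^2\le(2+\pi^2)\int(\partial_1\psi)^2.$$
The same bound holds for each coordinate. After summation over the coordinates both integrands are invariant under the reflections, so the inequality holds on $\mathbb W$. ∎
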